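# Limits of Statistically Consistent Rooting of Species Trees beyond Kingman's Coalescent

Claude

*Autonomous unpublished manuscript*

**Abstract.** QR-STAR roots a species tree using five-taxon subtrees of unrooted gene trees, and it is statistically consistent under the multispecies coalescent (MSC). We study how far this guarantee extends to other genealogical processes that treat lineages symmetrically. For a $\Lambda$-coalescent whose polytomies are resolved uniformly at random, we prove that QR-STAR is consistent on all species trees if and only if $\int(1-x)(1-2x)\,\Lambda(dx)>0$. In the same model, with $\Lambda$ known, we find the exact number of taxa needed for the root always to be identifiable. This number is five unless the integral vanishes. Its finite values are exactly $5,7,9,\dots$, and it is infinite exactly when $\Lambda$ is a mixture of $\mathrm{Beta}(3/2,1/2)$ and the point mass at $1$. We also give an obstruction without multiple mergers. Every five-taxon MSC caterpillar whose middle branch has length at least $0.53$ has the same unrooted gene tree distribution as a differently rooted tree with two temporarily subdivided ancestral populations. Hence every rooting method that is consistent under the MSC converges to the wrong root on some such tree. Our counterexamples confuse the two leaves of a cherry as the outgroup. Under a mild regularity condition, quintet distributions leave no ambiguity except at a cherry.

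**Keywords:** Rooting · Identifiability · Statistical Consistency · Multiple Mergers · Population Structure

## 1 Introduction

The root of a species tree fixes the direction of time, but the gene trees from which species trees are estimated are usually unrooted. Incomplete lineage sorting can supply the missing information. Allman, Degnan, and Rhodes (ADR) [2] proved that under the multispecies coalescent (MSC), unrooted gene tree topologies determine the rooted species tree on five or more taxa, though not on four. Quintet Rooting [17] turned this theorem into a method. Tabatabaee, Roch, and Warnow [15] then introduced the variant QR-STAR and proved it statistically consistent, and they later bounded its sample complexity [16].

These results assume that every ancestral population follows Kingman's coalescent. For estimating the unrooted tree, much less is needed. The quartet probabilities on which ASTRAL [8] relies keep their form whenever each population treats its lineages symmetrically. One might expect QR-STAR to be equally robust, since it uses only ties and inequalities among probabilities.

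Two departures from Kingman's coalescent are well studied. Skewed reproduction leads to $\Lambda$-coalescents, in which several lineages can merge at once [7,9,10,11]. These have been used to compute monophyly probabilities for two species [6] and to simulate gene trees in species trees [18]. To our knowledge, root identifiability has not been studied for them.

The other departure is population subdivision. Subdivision that persists through speciation events can distort even three-taxon gene trees [5,12]. A split that begins and ends within one branch, called a 2-cycle, is invisible to quartets [13]. Cummings et al. [4] recently studied root identifiability from quintets in five-taxon level-1 networks, but excluded 2-cycles.

We prove three results, all for true gene tree topologies with one lineage per species.

1. **The range of QR-STAR.** We attach a single number, the balance index, to each branch. Under a regularity condition, QR-STAR is consistent when all indices are positive, and one nonpositive index can make it fail on any unrooted topology. This gives an exact criterion for $\Lambda$-coalescents with uniformly resolved polytomies.
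2. **A limit for all methods.** On five taxa, two episodes of subdivision can exactly reproduce the gene tree distribution of an MSC tree with a different root.
3. **The number of taxa needed.** For a known $\Lambda$-coalescent with uniformly resolved polytomies, we determine what replaces "five" in the ADR theorem. The answer depends on how many moments $(1-x)\Lambda(dx)$ shares with a semicircle law. It is unbounded, so no fixed subtree size can replace quintets for all $\Lambda$.

Three earlier ideas are close to ours. Our quintet calculations build on the symmetry arguments of ADR. Steel [14] showed that the uniform distribution is the only sampling-consistent model of tree shape that carries no information about the root of the random tree itself. Abraham and Delmas [1] constructed the $\mathrm{Beta}(3/2,1/2)$-coalescent by pruning uniform binary trees, so the connection between that coalescent and uniform trees is theirs.

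Section 2 reviews the ADR theory and QR-STAR, and Section 3 defines the models. Section 4 gives the results, which are discussed in Section 5. The lemmas and Proposition 1 are proved in the Supplementary Materials.

## 2 Background

Species trees are binary and have $n\ge5$ leaves. We write $R$ for a rooted model tree, $T$ for its unrooted topology, and $R|_q$ for its restriction to a set $q$ of taxa. A *cherry* is a pair of leaves with a common neighbor. The data are $k$ independent unrooted gene tree topologies.

### 2.1 ADR Theory

An unrooted binary tree on $\{a,b,c,d,e\}$ has two cherries and one *middle* leaf. We name these trees by their cherries and number them as in [2]:

$$
\begin{array}{lllll}
1:(ab,de)&2:(ab,ce)&3:(ab,cd)&4:(ac,de)&5:(ac,be)\\
6:(ac,bd)&7:(ad,ce)&8:(ad,be)&9:(ad,bc)&10:(ae,cd)\\
11:(ae,bd)&12:(ae,bc)&13:(bc,de)&14:(bd,ce)&15:(be,cd)
\end{array}
$$

Let $u_i$ be the probability of tree $i$. ADR established the following relations under the MSC.

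| Rooted quintet | Classes of equal probabilities | Inequalities |
|---|---|---|
| Caterpillar $((((a,b),c),d),e)$ | {4,13}, {5,12}, {6,9}, {7,8,10,11,14,15} | $u_1>\{u_2,u_4\}>u_5>u_7$ and $u_3>\{u_2,u_6\}>u_5$ |
| Balanced $(((a,b),c),(d,e))$ | {2,3}, {4,13}, {5,6,9,12}, {7,8,10,11,14,15} | $u_1>\{u_2,u_4\}>u_5>u_7$ |
| Pseudo-caterpillar $(((a,b),(d,e)),c)$ | {2,3}, {4,13}, {8,11}, {5,6,7,9,10,12,14,15} | $u_1>\{u_2,u_4,u_8\}>u_5$ |

Relabeling gives the relations of every other rooted quintet. We say that a distribution $u$ *fits* a rooted quintet $r$ if it satisfies the equalities and strict inequalities of $r$.

### 2.2 QR-STAR

QR-STAR [15] receives $T$, the gene trees, and a set $Q$ of quintets. We always assume that $Q$ is *root-identifying*: any two rootings of $T$ differ on some $q\in Q$. Let $\hat u$ be the empirical distribution on a quintet, and put $A(k)=\sqrt{(2/k)\ln(30|Q|k)}$.

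The estimated shape $\hat S$ is pseudo-caterpillar if the sixth and seventh smallest entries of $\hat u$ differ by less than $A(k)$. Failing that, it is balanced if the eighth and ninth differ by less than $A(k)$, and otherwise it is caterpillar. The cost of a rooted quintet $r$ is

$$
\mathrm{Cost}^*(r,\hat u)=\sum\alpha_{ij}|\hat u_i-\hat u_j|+\sum\beta_{ij}\max(0,\hat u_j-\hat u_i)+C\,\mathbb 1\{\mathrm{shape}(r)\ne\hat S\}.
$$

The first sum runs over the equalities $u_i=u_j$ of $r$, and the second over its inequalities $u_i>u_j$. The output is a rooting of $T$ with the least total cost over $Q$. Our results hold for all constant weights $\alpha_{ij}\ge0$ and $\beta_{ij},C>0$.

## 3 Exchangeable Models

A *population law* assigns to each finite set of entering lineages a random forest of rooted binary trees on that set. Each tree leaves the population as one lineage. We require the law to be:

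- *exchangeable*, meaning invariant under relabeling; and
- *sampling consistent*, meaning that restricting the forest to a subset gives the law for that subset.

Let $p_i$ be the probability that three entering lineages leave as $i$ lineages. The law is *regular* if $p_1,p_2,p_3>0$. Two lineages stay apart with probability

$$Y=p_3+\tfrac23p_2, \tag{1}$$

and we call $-\ln Y$ the *length* of the law.

An *exchangeable model* places a population law on each internal branch of $R$. Above the root it places a law that always returns a single tree. Populations act independently given their entering lineages.

Restricting to a subset $q$ gives an exchangeable model on $R|_q$, with the laws along each path composed. Composition preserves regularity, multiplies the values of $p_3$, and adds lengths.

Suppose a quartet has unrooted internal length $\ell$. Unless a merger occurs on its internal path, at least three of its lineages enter one population, and the three topologies are then equally likely. So the matching topology has probability $1-\frac23e^{-\ell}$ and the other two have probability $\frac13e^{-\ell}$, as under the MSC. In a regular model, quartets therefore determine $T$ and its internal lengths.

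**Multiple mergers.** Let $\Lambda$ be a probability measure on $[0,1]$. When $r$ lineages are present in the $\Lambda$-coalescent [9,10], each set of $j\ge2$ of them merges at rate

$$\lambda_{r,j}=\int x^{j-2}(1-x)^{r-j}\,\Lambda(dx).$$

Write $\lambda_r=\sum_j\binom rj\lambda_{r,j}$ for the total rate. Kingman's coalescent is $\Lambda=\delta_0$.

To obtain binary gene trees, we record a merger of $j$ lineages as a uniform choice among the $b_j=(2j-3)!!$ rooted binary trees on them, with $b_1=1$. This is the same as resolving each polytomy of the unrooted gene tree uniformly at random. Running the process for time $\ell$ gives a population law of length $\ell$, with

$$p_3=e^{-\lambda_3\ell},\qquad p_2=\tfrac32\big(e^{-\ell}-e^{-\lambda_3\ell}\big),\qquad \lambda_3=1+2\int(1-x)\,\Lambda(dx). \tag{2}$$

This law is regular unless $\Lambda=\delta_1$. In the *$\Lambda$-model*, every population follows this process, for a positive finite time on each internal branch and indefinitely above the root.

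**Subdivision.** A *subdivided population* is specified by a rooted binary tree of demes with positive finite edge lengths. Each entering lineage independently chooses a leaf deme with fixed positive probabilities. The lineages then follow Kingman's coalescent along the edges until they reach the root of the deme tree.

This is a regular population law, and all its mergers are binary. With two demes it is a 2-cycle in the network MSC.

Consider any model built from these examples, with a $\Lambda$-coalescent above the root. All lineages can reach the root unmerged, so every binary gene tree has positive probability.

## 4 Theoretical Results

We begin with the quantity that controls the signal for an outgroup.

**Definition 1 (Balance index).** Send four lineages through a population law $B$. Let $w_0,w_1,w_2,w_3$ be the probabilities of the four possible types of forest: no merger; one cherry and two singletons; two cherries, joined or not; and a forest containing a clade of exactly three leaves. The *balance index* of $B$ is

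$$\theta(B)=\tfrac16w_1+w_2-\tfrac14w_3.$$

We also put $\kappa(\Lambda)=\lambda_{4,2}-\lambda_{4,3}=\int(1-x)(1-2x)\,\Lambda(dx)$.

**Lemma 1.**

*(a) Let four lineages pass through $B$ and then meet a fifth lineage $e$ above the root. The unrooted gene tree has distribution $(1-\theta)U+\theta M_e$, where $\theta=\theta(B)$, $U$ is uniform on all 15 trees, and $M_e$ is uniform on the three trees with middle leaf $e$.*

*(b) The index of $B$ followed by $B'$ is $\theta(B)+w_0(B)\theta(B')$.*

*(c) A $\Lambda$-coalescent run for time $\ell$ has index $\kappa(\Lambda)(1-e^{-\lambda_4\ell})/\lambda_4$.*

*(d) Subdivided populations attain every index in $(-1/4,0]$. Two demes suffice for every index in $(-4/243,0]$.*

**Lemma 2 (Quintet distributions).** *In every exchangeable model on five taxa, the equalities in Section 2.1 hold. Let $X$ be the probability that $a,b$ stay apart in the branch above them.*

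*(a) For the caterpillar, let $Y,p_1,p_2,p_3$ refer to the middle branch, and let $\theta$ be the index of the top branch. Then*

$$
\begin{aligned}
u_7&=Xp_3(1-\theta)/15, & u_5&=u_7+Xp_2/9, & u_6&=u_5+Xp_3\theta/3,\\
u_4&=u_5+Xp_1/3, & u_2&=u_5+(1-X)Y/3, & u_3&=u_6+(1-X)Y/3,\\
u_1&=u_4+(1-X)(1-2Y/3).
\end{aligned}\tag{3}
$$

*(b) For the balanced tree, let $Y,p_1,p_2,p_3$ refer to the branch above $\{a,b,c\}$, and let $Z$ be the probability that $d,e$ stay apart in the branch above them. Then (3) holds with $(Y,p_1,p_2,p_3,\theta)$ replaced by $(ZY,\,1-Z+Zp_1,\,Zp_2,\,Zp_3,\,0)$.*

*(c) For the pseudo-caterpillar, with $Z$ as in (b) and $\theta$ the index of the top branch,*

$$
\begin{aligned}
u_5&=XZ(1-\theta)/15, & u_8&=u_5+XZ\theta/3,\\
u_2&=u_5+(1-X)Z/3, & u_4&=u_5+X(1-Z)/3,
\end{aligned}
$$

*and $u_1=u_8+(u_2-u_5)+(u_4-u_5)+(1-X)(1-Z)$.*

The next lemma isolates the part of the argument in [15] that does not depend on Kingman's coalescent.

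**Lemma 3.** *If the true quintet distribution fits $r$, then $\mathrm{Cost}^*(r,\hat u)\to0$ in probability. Moreover, there is $\varepsilon>0$ such that every other rooted quintet has cost at least $\varepsilon$ with probability tending to $1$.*

An *$m$-count method* is an estimator that sees the gene trees only through the number of occurrences of each topology on each $m$-taxon subset. QR-STAR is a 5-count method.

**Lemma 4.** *Suppose two differently rooted models give positive probability to every binary gene tree and have the same distribution on every $m$-taxon subset. Then no $m$-count method is consistent for both.*

### 4.1 The Range of Consistency of QR-STAR

**Definition 2 (Twins).** Let $\{d,e\}$ be a cherry of $T$, and let $S$ be the remaining taxa. Consider a model $R_e=((S,d),e)$ rooted on the edge leading to $e$. Its *stem* is the branch above $S$, and its *top branch* is the branch above $S\cup\{d\}$. Its *twin* $R_d$ is obtained by exchanging the labels $d$ and $e$.

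Twins have the same unrooted topology and different roots. They exist for every $T$.

**Theorem 1.** *Consider an exchangeable model on $n\ge5$ taxa.*

*(a) If every internal branch is regular and has positive index, then QR-STAR is statistically consistent.*

*(b) Suppose the model is $R_e$, all internal branches are regular, the top branch has index $\theta<0$, and the stem satisfies $p_2>3|\theta|p_3$. Then QR-STAR returns the true root with probability tending to $0$.*

*(c) If the top branch of $R_e$ has index $0$, then $R_e$ and $R_d$ have the same distribution on every quintet. If also every binary gene tree has positive probability, then no 5-count method is consistent for both.*

*Proof.* (a) By Lemma 1(b), all internal branches of each $R|_q$ are regular and have positive index. The formulas in Lemma 2 then give every inequality in Section 2.1. For the comparison of $u_1$ with $u_2$ in (3), note that

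$$u_1-u_2=Xp_1/3+(1-X)(1-Y)>0.$$

So the distribution on $q$ fits $R|_q$. By Lemma 3, the total cost of $R$ tends to zero. Any other rooting differs from $R$ on some $q\in Q$, so its cost is bounded away from zero with probability tending to $1$.

(b) The rooted topologies $R_e|_q$ and $R_d|_q$ differ exactly when $q$ contains both $d$ and $e$. The set $Q$ contains such a quintet. For any such $q$, the tree $R_e|_q$ is a caterpillar whose top branch has index $\theta$ and whose middle branch ends with the stem.

Placing populations below the stem cannot decrease $p_2/p_3$. Indeed, if three lineages stay apart in those populations with probability $p$, then the new $p_3$ is $p$ times the old one, and the new $p_2$ is at least $p$ times the old one. Hence (3) gives

$$u_6-u_7=X(p_2+3p_3\theta)/9>0.$$

Since $\theta<0$, the other formulas give

$$u_1>\{u_3,u_4\}>u_6>u_7,\qquad u_2>\{u_3,u_5\}>u_6.$$

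These are the caterpillar inequalities with $d$ and $e$ exchanged, and this exchange preserves the equalities. So the distribution fits $R_d|_q$. By Lemma 3, $R_d$ has strictly smaller total cost than $R_e$ with probability tending to $1$.

(c) If $q$ contains both $d$ and $e$, then (3) with $\theta=0$ is symmetric in these two labels. If $q$ contains neither, the two restricted models coincide.

Suppose $q$ contains exactly one of them. That taxon is the outgroup in both restrictions. Below their roots, the restrictions differ only in whether a population of index $0$ is appended to the highest internal branch. By Lemmas 1(b) and 2, this does not change the distribution. The last assertion follows from Lemma 4. □

**Corollary 1.** *In the $\Lambda$-model, QR-STAR is consistent for all species trees if and only if $\kappa(\Lambda)>0$. If $\kappa(\Lambda)\le0$, then every unrooted topology has a rooting and branch lengths for which QR-STAR is inconsistent.*

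*Proof.* By Lemma 1(c), every index has the sign of $\kappa(\Lambda)$. If $\kappa(\Lambda)\ne0$, then $\Lambda\ne\delta_1$ and the model is regular. In that case (2) shows that $p_2/p_3\to\infty$ with the branch length, so a long stem meets the condition in Theorem 1(b). The three parts of Theorem 1 now cover the three signs. □

*Remark 1.* For $\Lambda=\mathrm{Beta}(2-\alpha,\alpha)$ with $0<\alpha<2$, we have $\kappa=\alpha(2\alpha-1)/6$. QR-STAR is therefore consistent exactly when $\alpha>1/2$. For $\Lambda=\delta_\psi$, it is consistent exactly when $\psi<1/2$. The positive result also allows a different unknown $\Lambda$ with $\kappa>0$ on each branch. On the negative side, Lemma 1(d) shows that a single 2-cycle in an otherwise standard MSC tree can produce either failure in Theorem 1.

### 4.2 An Example That Misleads Every Consistent Method

Theorem 1(b) leaves open whether a method could avoid the error by using the actual probabilities. On five taxa it cannot do so in general.

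**Theorem 2.** *Let $R_e=((((a,b),c),d),e)$ be an MSC model tree with middle branch length $y$ and top branch length $z>0$. Assume that*

$$y\ge\min\{0.53,\ (2z)^{1/3}\}.$$

*Then there is a regular exchangeable model on $((((a,b),c),e),d)$ with exactly the same unrooted gene tree distribution. It consists of ordinary Kingman populations and two subdivided populations. If $z\le1/64$, both can be taken to have two demes.*

*Consequently, every rooting method based on unrooted gene tree topologies that is consistent under the MSC converges to the wrong root on this model.*

*Proof.* In $R_e$ we have $Y=e^{-y}$, $p_3=Y^3$, and $\theta=(1-e^{-6z})/6$. Thus $0<\theta<\min\{1/6,z\}$. Put $\rho=(2\theta)^{1/3}$. Since $\ln(1+3^{-1/3})<0.53$, the hypothesis gives $y>\ln(1+\rho)$.

Keep the branch above $\{a,b\}$ unchanged. Begin the new middle branch with two equally likely demes, each of length $-\ln W$, where $W=(1-\rho)/(1+\rho)$. Two lineages stay apart in this population with probability

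$$Y_0=\frac{1+W}2=\frac1{1+\rho}.$$

Three stay apart with probability

$$\tfrac14W^3+\tfrac34W=Y_0^3(1-\rho^3).$$

Complete the branch with a Kingman population of length $y-\ln(1+\rho)$. By (1), the new middle branch has

$$Y'=Y,\qquad p_3'=p_3(1-2\theta),\qquad p_2'=p_2+3p_3\theta.$$

For the new top branch, use Lemma 1(d) to choose a subdivided population with index

$$\theta'=-\frac{\theta}{1-2\theta}\in(-1/4,0).$$

If $z\le1/64$, then $|\theta'|<1/62<4/243$, so two demes suffice. These choices give

$$p_3'(1-\theta')=p_3(1-\theta),\qquad p_2'=p_2+3p_3\theta,\qquad p_2'+3p_3'\theta'=p_2.$$

Now apply (3) to both models. For the new one, exchange the indices $2\leftrightarrow3$ and $5\leftrightarrow6$, because its outgroup is $d$. The three identities show, in order, that $u_7$, $u_6$ and $u_5$ agree. The differences $u_4-u_7=X(1-Y)/3$, $u_2-u_5$, $u_3-u_6$ and $u_1-u_4$ depend only on $X$ and $Y$. Hence all 15 probabilities agree. □

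### 4.3 The Number of Taxa Needed

We next ask how many taxa are needed when the process is known. The following lemma shows where ambiguity can occur.

**Lemma 5.** *Suppose two exchangeable models with regular internal branches have the same distribution on every quintet. Then their unrooted topologies and internal lengths agree. Their root edges are either equal or both incident to the common neighbor of a cherry.*

**Definition 3 (Rooting number).** Let $\sigma(dx)=\frac8\pi\sqrt{x(1-x)}\,dx$ be the semicircle law on $[0,1]$. Put

$$\nu(dx)=(1-x)\Lambda(dx),\qquad \eta=\nu-\nu([0,1])\,\sigma,\qquad \Delta_r=\int(x-\tfrac12)^r\,\eta(dx).$$

Let $s$ be the least $r$ with $\Delta_r\ne0$. The *rooting number* $N(\Lambda)$ is the least odd integer that is at least $s+4$. If all $\Delta_r$ vanish, then $N(\Lambda)=\infty$.

We have $\Delta_0=0$ and $\kappa(\Lambda)=-2\Delta_1$. So $N(\Lambda)\ge5$, with equality exactly when $\kappa(\Lambda)\ne0$.

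An outgroup is a lineage that joins the coalescent late. Start the $\Lambda$-coalescent with $m-1$ lineages, add a lineage $e$ at time $z\ge0$, and continue until all have merged. Let $P^m_z$ be the distribution of the resulting unrooted binary tree. Call a distribution *symmetric* if it is invariant under all permutations of the $m$ leaves.

**Lemma 6.** *Let $N=N(\Lambda)$.*

*(a) If $m\le N-2$, then $P^m_z$ is uniform for all $z\ge0$.*

*(b) If $N<\infty$, then $P^{N-1}_z$ is symmetric for all $z\ge0$.*

*(c) If $N<\infty$, then $P^N_z$ is not symmetric for any $z>0$.*

**Theorem 3.** *Fix $\Lambda$, let $N=N(\Lambda)$, and consider the $\Lambda$-model on $n\ge5$ taxa with unknown branch lengths.*

*(a) If $n<N$, then any two twins have the same distribution of complete unrooted gene trees.*

*(b) For every $n$ and every $m\le\min\{n,N-2\}$, any two twins have the same distribution on each $m$-taxon subset. No $m$-count method is consistent for both.*

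*(c) If $n\ge N$, then the distributions on the $N$-taxon subsets determine the rooted topology.*

*Thus unrooted gene trees identify the root of every $n$-taxon species tree if and only if $n\ge N(\Lambda)$.*

*Proof.* Consider $R_e$ with top branch length $z$, and a nonempty set $S'\subseteq S$. Let $F$ be the forest formed by $S'$ at the top of the stem. Given $F$, with $r$ trees, the gene tree on $S'\cup\{d,e\}$ is obtained by drawing from $P_z^{r+2}$ and substituting the trees of $F$ for the corresponding leaves. The law of $F$ is the same in $R_d$.

(a) Take $S'=S$. Then $r+2\le N-1$, so $P_z^{r+2}$ is symmetric by Lemma 6. Exchanging $d$ and $e$ therefore has no effect.

(b) The same argument handles subsets containing both $d$ and $e$. On subsets containing neither, the models coincide. On $S'\cup\{e\}$, the two conditional distributions are $P_z^{r+1}$ and $P_0^{r+1}$, which are both uniform by Lemma 6(a). The case $S'\cup\{d\}$ is the same. Now apply Lemma 4.

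(c) Since $N<\infty$, we have $\nu\ne0$. Hence the model is regular and $\lambda_3>1$. Suppose two differently rooted trees have the same distributions on $N$-taxon subsets. By Lemma 5, they share $T$ and its internal lengths, and their root edges are two of the three edges at a cherry $\{d,e\}$.

*Case 1: one root edge is internal.* Say the other leads to $e$. A quintet containing $d$ and $e$ is balanced in the first tree and a caterpillar in the second. In (3), the values $X$ and $Y$ are determined by the unrooted lengths. Then $p_2$ is determined by $u_5-u_7$, and $p_3$ by (1).

For the caterpillar, (2) gives $p_3=Y^{\lambda_3}$. For the balanced tree, the substituted values in Lemma 2(b) violate this relation, because $ZY^{\lambda_3}>(ZY)^{\lambda_3}$. This is a contradiction.

*Case 2: the root edges lead to $e$ and to $d$.* Let the top branch lengths be $z$ and $z'$. All other lengths agree, so $F$ has the same law in both trees for every $S'$.

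We claim that for each $m\le N$, the law $P_z^m$ with $e$ delayed equals the law $P_{z'}^m$ with $d$ delayed. This is trivial for $m=3$. For larger $m$, take $|S'|=m-2$ and expand both distributions on $S'\cup\{d,e\}$ according to $F$. The terms in which $F$ contains a merger agree by induction. The forest with no merger has positive probability, so its terms agree too. This proves the claim.

Hence $P_z^N$ is invariant under the permutations fixing $e$ and under those fixing $d$. Together these generate all permutations, which contradicts Lemma 6(c). □

**Corollary 2.** *The finite values of $N(\Lambda)$ are exactly $5,7,9,\dots$. For $j\ge1$, the measure*

$$\Lambda_j=\frac2j\sum_{i=1}^jx_i\,\delta_{x_i},\qquad x_i=\sin^2\frac{i\pi}{2j+2},$$

*has rooting number $2j+5$. Moreover, $N(\Lambda)=\infty$ if and only if $\Lambda=c\,\mathrm{Beta}(3/2,1/2)+(1-c)\,\delta_1$ for some $c\in[0,1]$.*

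*Proof.* Kingman's coalescent has $N=5$. The classical $j$-point Gauss–Chebyshev quadrature rule for $\sigma$ has nodes $x_i$ and weights proportional to $x_i(1-x_i)$. It is exact through degree $2j-1$, and it is not exact for $\prod_i(x-x_i)^2$. The measure $(1-x)\Lambda_j(dx)$ is a multiple of this rule, so $s=2j$.

A finite signed measure on $[0,1]$ with all moments zero is zero. So $N=\infty$ exactly when $\nu$ is a multiple of $\sigma$. This means that on $[0,1)$, the measure $\Lambda$ is a multiple of $x^{1/2}(1-x)^{-1/2}dx$. □

For example, $\Lambda_1=\delta_{1/2}$ describes reproduction events that each replace half of the population. Under this model, six taxa do not suffice to identify every root, and seven do.

The lower bounds in Theorem 3 depend on the polytomies having been resolved.

**Proposition 1.** *Fix $\Lambda\ne\delta_1$. If multiple mergers are observed as polytomies, then the unrooted quintet distributions determine the rooted species tree topology for every $n\ge5$.*

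## 5 Discussion and Concluding Remarks

The guarantee for QR-STAR extends, with no change to the algorithm, to all regular exchangeable models with positive balance indices. These include the Beta-coalescents with $1\le\alpha<2$ derived in [11]. However, quintet rooting is less robust than quartet-based estimation of the unrooted tree. Quartets need only symmetry among lineages. To recognize a single outgroup, QR-STAR also relies on genealogies being more balanced than uniform trees, in the sense of Definition 1.

The failures have a limited scope. The confused roots lie on adjacent edges, and Lemma 5 shows that regular models allow no larger ambiguity. Also, $N(\Lambda)>5$ requires the exact equality $\kappa(\Lambda)=0$. In contrast, Theorem 1(b) rests on strict inequalities, and Theorem 2 covers an open set of MSC branch lengths. Proposition 1 shows that resolving true polytomies at random can destroy information about the root.

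We leave three questions open. When $n\ge N(\Lambda)\ge7$, we have not determined for which $\Lambda$ subsets of size $N(\Lambda)-1$ suffice. We do not know whether Theorem 2 has an analogue for complete gene trees on six or more taxa. Finally, we have run no experiments, and the effect of gene tree estimation error in these models remains to be studied.

# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 1

(a) Permutations of the four lineages have two orbits on the 15 trees, according to whether $e$ is the middle leaf. So it suffices to find the probability of that event.

With no merger in $B$, all five lineages are exchangeable and the probability is $1/5$. With one cherry and two singletons, the three outgoing lineages are exchangeable, so their quartet with $e$ is uniform and the probability is $1/3$. With two cherries it is $1$, and with a three-leaf clade it is $0$. The total is

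$$\tfrac15w_0+\tfrac13w_1+w_2=\tfrac15+\tfrac45\theta,$$

which is also its value under $(1-\theta)U+\theta M_e$.

(b) Inserting $B'$ after $B$ leaves the conditional probabilities $1/3$, $1$ and $0$ unchanged. It replaces $1/5$ by $\frac15+\frac45\theta(B')$.

(c) Condition on the first merger, if it occurs before time $\ell$. If it involves two, three or four lineages, then $e$ is the middle leaf with probability $1/3$, $0$ or $3/15$, respectively. Therefore

$$\tfrac45\theta=\frac{1-e^{-\lambda_4\ell}}{\lambda_4}\Big(6\lambda_{4,2}\cdot\tfrac2{15}-4\lambda_{4,3}\cdot\tfrac15\Big),$$

which is the stated formula.

(d) Take two demes with probabilities $2/3,1/3$ and lengths $t_1,t_2$. For small $t_1=t_2=t$, the index is positive, because $w_1$ has order $t$ and $w_3=O(t^2)$.

Now let $t_1\to\infty$ and $t_2\to0$. In the limit, the lineages in the first deme merge completely and the others stay apart. Exactly two, three or four lineages choose the first deme with probabilities $24/81$, $32/81$ and $16/81$. A complete Kingman tree has index $1/6$ by (c). So the index tends to

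$$\tfrac{24}{81}\cdot\tfrac16-\tfrac{32}{81}\cdot\tfrac14+\tfrac{16}{81}\cdot\tfrac16=-\tfrac4{243}.$$

By continuity, every value in $(-4/243,0]$ is attained.

Next take a caterpillar of $h$ equally likely demes, with all edge lengths equal to $t$. The index tends to $0$ as $t\to0$. Four lineages choose distinct demes with probability at least $1-6/h$. In that case three of them share an edge without the fourth, and they form a clade with probability tending to $1$ as $t\to\infty$. So the index is arbitrarily close to $-1/4$ for large $h$ and $t$. Continuity in $t$ gives every value in $(-1/4,0)$. □

### A.2 Proof of Lemma 2

(a) Suppose $a,b$ merge in the lowest branch. With probability $1-Y$, their lineage merges with $c$ in the middle branch, which gives tree 1. Otherwise three exchangeable lineages enter the top branch, and trees 1, 2, 3 are equally likely.

Suppose instead that $a,b,c$ enter the middle branch separately. There are three cases.

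- If one lineage leaves, trees 1, 4, 13 are equally likely.
- If two leave, the merged pair is uniform and the remaining quartet is uniform. So the nine trees with a cherry inside $\{a,b,c\}$, namely 1–6, 9, 12, 13, are equally likely.
- If three leave, Lemma 1(a) applies, and $M_e$ is uniform on trees 3, 6, 9.

Adding these contributions gives (3) and the equalities.

(b) With probability $Z$, the lineages $d,e$ reach the root separately. The analysis in (a) then applies with $\theta=0$.

Otherwise $de$ is a cherry. The result is tree 1 if $a,b$ merge in the lowest branch, and it is uniform on trees 1, 4, 13 if they do not. This is (3) with $Y=p_2=p_3=0$ and $p_1=1$. Averaging the two cases gives the claim.

(c) If both pairs merge in their own branches, the result is tree 1. If only $a,b$ do, it is uniform on trees 1, 2, 3. If only $d,e$ do, it is uniform on trees 1, 4, 13. If neither pair does, Lemma 1(a) applies with outgroup $c$, and $M_c$ is uniform on trees 1, 8, 11. Adding the four contributions gives the formulas and the equalities. □

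### A.3 Proof of Lemma 3

This is the argument of [15]. Let $h>0$ be the smallest gap in the strict inequalities of $r$, and take $k$ large enough that $A(k)<h/2$. By Hoeffding's inequality, all errors $|\hat u_i-u_i|$ are below $A(k)/2$ with probability at least $1-1/k$. On this event, estimates within a class differ by less than $A(k)$. Every inequality of $r$ holds for $\hat u$ with a gap exceeding $h-A(k)>A(k)$.

The lowest class has eight members for a pseudo-caterpillar and six otherwise. In the latter case, the next class has four members for a balanced tree and two for a caterpillar. So $\hat S$ is the shape of $r$, and $r$ has cost $O(A(k))$.

A rooted quintet of another shape has cost at least $C$. By [15, Lemma 3(a)], any other rooted quintet of the same shape reverses one of the inequalities of $r$. Its cost is therefore at least $\frac h2\min\beta_{ij}$. □

### A.4 Proof of Lemma 4

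We use the lattice local limit theorem [3, §22]. Suppose i.i.d. vectors in $\mathbb Z^D$ have finite support whose differences generate $\mathbb Z^D$, mean $\mu$, and covariance $\Sigma$. Then their sum $V_k$ satisfies

$$\sup_v\Big|k^{D/2}\,\mathbb P(V_k=v)-\varphi_\Sigma\big((v-k\mu)/\sqrt k\big)\Big|\to0,$$

where $\varphi_\Sigma$ is the centered Gaussian density with covariance $\Sigma$.

Encode a gene tree by the indicator vector of its $m$-taxon subtrees. This vector has the same support and the same mean under both models. Subtract a fixed point of the support, and identify the lattice generated by the differences with $\mathbb Z^D$.

There are at least a constant times $k^{D/2}$ lattice points within distance $\sqrt k$ of $k\mu$. For large $k$, both models give each of them probability at least a constant times $k^{-D/2}$. Hence the total variation distance between the two laws of the counts stays bounded away from $1$. The two error probabilities of any $m$-count method therefore have a sum bounded away from $0$. □

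### A.5 Proof of Lemma 5

Quartets determine $T$ and its internal lengths, as shown in Section 3. An internal node $v$ divides the edges of $T$ into three directions. Suppose $v$ has at most one leaf neighbor. Choose $a,b$ in one direction, $d,e$ in another, and $c$ in the third, and consider

$$\max\{u_5,u_6,u_9,u_{12}\}-\max\{u_7,u_{10},u_{14},u_{15}\}.$$

If the root lies toward $d,e$, the rooted quintet is either $(((a,b),c),(d,e))$ or a caterpillar with outgroup $d$ or $e$. By Lemma 2 and regularity, the difference is positive. Exchanging $\{a,b\}$ with $\{d,e\}$ shows that it is negative if the root lies toward $a,b$. If the root lies toward $c$, it is zero by Lemma 2(c).

So the direction of the root from $v$ is determined. If the two root edges differ, every node on the path between them must have two leaf neighbors. For $n\ge5$, no two such nodes are adjacent. The path is therefore a single node. □

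### A.6 Proof of Lemma 6

A *side* of an unrooted tree $\tau$ is the leaf set of one component left by deleting an edge. Below, $L$ ranges over sides with $|L|\ge2$, and $\tau/L$ is $\tau$ with that component contracted to a leaf. There are $b_{m-1}$ unrooted binary trees on $m$ leaves.

For $m\ge4$, conditioning on the first merger gives

$$
P_z^m(\tau)=e^{-\lambda_{m-1}z}P_0^m(\tau)+\int_0^ze^{-\lambda_{m-1}t}\sum_{L\not\ni e}\frac{\lambda_{m-1,|L|}}{b_{|L|}}\,P_{z-t}^{m-|L|+1}(\tau/L)\,dt, \tag{4}
$$

$$
\lambda_mP_0^m(\tau)=\frac{\lambda_{m,m}}{b_{m-1}}+\sum_L\frac{\lambda_{m,|L|}}{b_{|L|}}\,P_0^{m-|L|+1}(\tau/L). \tag{5}
$$

*Reduction to moments.* Suppose all the distributions on fewer than $m$ leaves are uniform. Then pendant edges contribute amounts to (4) and (5) that do not depend on $\tau$.

Consider an internal edge with $i$ leaves on the side away from $e$ and $j=m-i$ on the other side. Put

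$$\phi_{ij}(x)=\frac{x^{i-2}(1-x)^{j-2}}{b_ib_j}.$$

This edge contributes to the sums in (4) and (5), respectively, the amounts

$$\int\phi_{ij}\,d\nu\qquad\text{and}\qquad\int(1-x)(\phi_{ij}+\phi_{ji})\,d\nu. \tag{6}$$

Since $\Gamma(i-\frac12)=\sqrt\pi\,b_i/2^{i-1}$, the Beta integral gives

$$\int\phi_{ij}\,d\sigma=\frac8\pi\cdot\frac{\Gamma(i-\frac12)\Gamma(j-\frac12)}{(m-2)!\,b_ib_j}=\frac{2^{5-m}}{(m-2)!}.$$

By the symmetry of $\sigma$ about $1/2$, the second integrand in (6) has the same $\sigma$-integral. This value does not depend on $i$ or $j$, and every $\tau$ has $m-3$ internal edges. So, up to terms that do not depend on $\tau$, we may replace $\nu$ by $\eta$ in (6).

Put $\xi=x-\frac12$. By the definition of $N$, the measure $\eta$ annihilates all polynomials of degree at most $N-6$. Also, $\phi_{ij}+\phi_{ji}$ is an even polynomial in $\xi$.

*(a)* We use induction on $m$, the cases $m\le3$ being trivial. If $N=\infty$, then $\eta$ annihilates both integrands in (6).

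Suppose $N<\infty$ and $m\le N-2$. Then $\phi_{ij}$ has degree $m-4\le N-6$. Since $N-6$ is odd, $\phi_{ij}+\phi_{ji}$ has degree at most $N-7$. So $\eta$ again annihilates both integrands.

In either case (5), and then (4), does not depend on $\tau$.

*(b)* Let $m=N-1$. This is even, so $i$ and $j$ have the same parity. Modulo polynomials of degree at most $N-6$, the integrands in (6) are

$$\frac{(-1)^i}{b_ib_j}\,\xi^{N-5}\qquad\text{and}\qquad\frac{(-1)^i}{b_ib_j}\big(\xi^{N-5}-2\xi^{N-4}\big).$$

Define

$$H(\tau)=\sum_{\text{internal edges}}\frac{(-1)^i}{b_ib_j}.$$

Each term is unchanged when $i$ and $j$ are exchanged, so $H$ depends only on the unlabeled shape of $\tau$. Equations (4) and (5) give

$$P_z^{N-1}(\tau)=c(z)+g(z)H(\tau), \tag{7}$$

where $c(z)$ does not depend on $\tau$ and

$$g(z)=e^{-\lambda_{N-2}z}\,\frac{\Delta_{N-5}-2\Delta_{N-4}}{\lambda_{N-1}}+\frac{1-e^{-\lambda_{N-2}z}}{\lambda_{N-2}}\,\Delta_{N-5}. \tag{8}$$

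In particular, $P_z^{N-1}$ is symmetric.

*(c)* Let $\omega$ be any unrooted binary tree on $N-1$ leaves. Choose a cherry, call one of its leaves $e$, and replace the other leaf by a new cherry $\{c,d\}$. Call the resulting tree $\tau$, and let $\tau'$ be $\tau$ with $d$ and $e$ exchanged.

The probability $P_z^N(\tau')$ is given by (4) for $\tau$, with $d$ in the role of $e$. The law $P_0^N$ is symmetric, and by (a) and (b) so are all the laws on fewer leaves. In the difference of the two expressions, the first terms therefore cancel, as do the terms for sides containing neither $d$ nor $e$. The two sides of size $N-1$ also cancel each other. Only $\{c,d\}$ and its complement remain, so

$$
P_z^N(\tau)-P_z^N(\tau')=\int_0^ze^{-\lambda_{N-1}t}\Big[\lambda_{N-1,2}\,P_{z-t}^{N-1}(\omega)-\frac{\lambda_{N-1,N-2}}{b_{N-2}}\Big]dt. \tag{9}
$$

Suppose $P_z^N$ is symmetric for some $z>0$. Then (9) vanishes for every $\omega$. Summing over the $b_{N-2}$ labeled trees $\omega$ gives

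$$0=\lambda_{N-1,2}-\lambda_{N-1,N-2}=\int\big[(1-x)^{N-4}-x^{N-4}\big]d\nu=-2\Delta_{N-4}.$$

For the last equality, the integrand is odd in $\xi$, so its $\sigma$-integral is zero. Its leading term is $-2\xi^{N-4}$, and its other terms have degree at most $N-6$.

The definition of $N$ now forces $\Delta_{N-5}\ne0$, and hence $N\ge7$. By (8), the function $g$ has the strict sign of $\Delta_{N-5}$ on $[0,z]$. Also $\lambda_{N-1,2}>0$, because $\nu\ne0$. Substituting (7) into (9) shows that $H$ must be constant on trees with $N-1$ leaves.

But $N-1\ge6$. Take a caterpillar on $N-1$ leaves and replace its end $(((1,2),3),4)$ by $((1,2),(3,4))$. This replaces one edge with sides of odd size by one with sides of even size, and it leaves the other splits unchanged. So $H$ strictly increases, a contradiction. □

### A.7 Proof of Proposition 1

The unresolved quintet distributions determine the uniformly resolved ones. Since $\Lambda\ne\delta_1$, the resolved model is regular and $\lambda_3>1$. So Lemma 5 and Case 1 in the proof of Theorem 3(c) apply, and only Case 2 remains.

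The induction in Case 2 applies equally to unresolved forests and trees, for $m\le5$. It shows that if the two models agreed on all quintets, then the unresolved version of $P_z^5$ would be symmetric for some $z>0$.

Consider a binary tree $\tau$ on five leaves under this law. The event that no merger occurs before time $z$ contributes the same probability to every such $\tau$. Otherwise, the first merger must join exactly two lineages, and they must form a cherry of $\tau$ not containing $e$.

Each such cherry contributes the same amount, because the three lineages that remain besides $e$ are exchangeable. This amount is positive, because $\Lambda\ne\delta_1$ gives binary mergers a positive rate. There are two such cherries if $e$ is the middle leaf of $\tau$, and one otherwise. So the law is not symmetric. □
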